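# Density Sketches with the Exact Minimax Error for Their Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A density sketch is a small mergeable summary of a sample from which synthetic data can be drawn. Desai, Coleman and Shrivastava introduced such a sketch and stated an upper bound on the integrated mean square error (IMSE) of its sampling density. We determine the smallest worst-case IMSE that a mergeable sketch can have, including the leading constant, as a function of the sample size $n$ and the number of bits $B$. The result covers Sobolev densities of any smoothness $s>0$ in any fixed dimension $d$, with support in an unknown location. The optimal error has order $n^{-2s/(2s+d)}+(\log B/B)^{2s/d}$. An explicit additive sketch attains it and can be sampled in polynomial time. The matching lower bound applies to every sketch with an associative and commutative merge, for sample sizes up to $\exp(B^{o(1)})$.

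## 1 Introduction

Many uses of a dataset need only samples from the distribution behind it. When the data arrive at many sites, each site can keep a short summary, and a server can merge the summaries and sample from the result. The question is how much accuracy this costs.

Earlier answers fall into three groups.

1. Sketches of histograms and kernels [1, 2] can be merged, but their error bounds come without matching lower bounds.
2. One-pass estimators and coresets [3, 4] have optimal rates in their own models, with unspecified constants.
3. Pinsker's theorem and its quantized version [5, 6, 7] give exact constants, but the estimator sees all the data at once.

**Our contribution:** We replace the main theorem of [1] by an asymptotic equality. For an explicit function $\rho(n,B)$, we construct an additive $B$-bit sketch whose sampling density has IMSE at most $(1+o(1))\rho(n,B)$. We then prove that no mergeable sketch does better. The case $s=1$ is the roughness assumption used in [1].

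**Sketching with no statistical loss.** There is an explicit threshold $B_n$, of order $n^{d/(2s+d)}\log n$, at which the sketch becomes asymptotically as accurate as the minimax estimator on the raw data. With $0.99B_n$ bits, no mergeable sketch achieves this.

**The cost of merging.** When data are plentiful, an encoder that sees the whole sample can reach error of order $B^{-2s/d}$. A mergeable sketch loses a factor of order $(\log B)^{2s/d}$, and polynomially more data do not remove the loss.

**Unknown support.** The optimal error depends on the volume of the occupied bins. To leading order, it depends neither on their location nor on the size of the surrounding domain.

## 2 Background

### 2.1 Count Sketches and Density Sketches

The sketch of [1] inserts histogram bins of width $h$ into a $K\times R$ count sketch and keeps the $H$ heaviest bins in a heap. Its main theorem states that, with probability $1-\#\mathrm{bins}/(\epsilon^2nR)$, the sampling density has IMSE at most

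$$12(1-\mathrm{ratio}_h)^2+3(1+2\epsilon)\Big(\frac1{nh^d}+\frac{\#\mathrm{bins}-1}{KRnh^d}+O\big(\tfrac1n\big)\Big)+3(1+3\epsilon)\frac{h^2d}{4}\int|\nabla f|^2+O(\epsilon).\tag{1}$$

Here $\mathrm{ratio}_h$ is the estimated fraction of the mass held in the heap.

The first term of (1) cannot be correct as stated. Take a smooth compactly supported $f$, $H=1$, $nh^d\ge1$, and $R$ so large that collisions are improbable. As $h\to0$, expression (1) stays bounded. The sampling density, however, is uniform on one bin and has squared error at least $h^{-d}-2\|f\|_\infty$. The cause is a step in the proof of Theorem 5 of [1] that bounds an $L^2$ norm by an $L^1$ norm. Our proofs use no result from [1].

### 2.2 Estimation with Limited Memory

Pinsker [5] found the exact minimax risk over ellipsoids, and Efromovich and Pinsker [6] extended it to densities. Zhu and Lafferty [7] found the exact risk in one-dimensional white noise when the final estimate is quantized to $B$ bits. Quan and Lin [3] found the optimal order of the number of memory units for one-pass regression. Turner, Liu and Rigollet [4] found the optimal rate for coresets. Holland et al. [8] give a private bounded-memory generator with Wasserstein guarantees. None of these works determines the risk of mergeable sketches.

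The closest precedent for our lower bound is the coin problem of Braverman, Garg and Woodruff [9]. They show that tracking the majority of a random stream takes logarithmically many bits, by accumulating information over time scales. We use the same idea, but need the exact constant and must allow arbitrary encoders, including those that subsample.

Selecting basis directions at random is an idea from randomized approximation [10]. Compressing with linear syndromes so that encodings can be added goes back to Körner and Marton [11].

### 2.3 Rounding and Sparse Recovery

**Systematic rounding** [12]. For a vector $a\ge0$, draw one uniform $\vartheta\in[0,1)$ and set
$$\mathrm{Round}(a)_j=\lfloor a_1+\dots+a_j+\vartheta\rfloor-\lfloor a_1+\dots+a_{j-1}+\vartheta\rfloor .$$
For a general vector, round the absolute values and restore the signs. Each entry moves to a neighbouring integer, and
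$$\mathbb E\,\mathrm{Round}(a)=a,\qquad \mathbb E|\mathrm{Round}(a)-a|^2\le\|a\|_1,\qquad\|\mathrm{Round}(a)\|_1\le\|a\|_1+1.\tag{2}$$

**Syndrome decoding** [13]. Let $z_j$ be distinct nonzero elements of a finite field. A vector $a$ with at most $K_0$ nonzero entries is determined by the sums $\sum_jz_j^ia_j$, $0\le i<2K_0$. It can be recovered in expected time polynomial in $K_0$ and the logarithm of the field size.

## 3 Cosine Density Sketches

### 3.1 Notation

Fix integers $d,V\ge1$ and reals $s,L>0$. Let $\omega_d$ be the volume of the unit ball, and put
$$\alpha=2s/d,\qquad A=L^2(V\omega_d)^\alpha/(2\pi)^{2s}.$$

***Bins.*** The domain $[0,U)^d$ is divided into $U^d\ge V$ unit cubes, called bins. For $k\in\mathbb N_0^d$, let $e_k(x)=\prod_{i:k_i\ne0}\sqrt2\cos(\pi k_ix_i)$ on $[0,1)^d$. Its translates $e_{c,k}$ to the bins $c$ form an orthonormal basis. Write $\theta_{c,k}=\int fe_{c,k}$.

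***Class.*** $\mathcal F$ is the set of densities that vanish outside some $V$ bins and satisfy $\sum_{c,k}|\pi k|^{2s}\theta_{c,k}^2\le L^2$. For $s=1$ this condition is $\sum_c\int_c|\nabla f|^2\le L^2$. Every $f\in\mathcal F$ has $\|f\|_2^2\le1+L^2$.

***Sketches.*** Let $X_1,\dots,X_n$ be i.i.d. with density $f$. Let $Z_i$ consist of $X_i$ and fresh random coins. A *mergeable sketch with $B$ bits* is
$$S=\phi(Z_1)\oplus\dots\oplus\phi(Z_n),$$
where $(G,\oplus)$ is a commutative monoid with $|G|\le2^B$. The sketch is *additive* if $G$ is a group. The sketch and its estimator may depend on $n$, $B$, $\mathcal F$ and a public random seed.

***Weights.*** Our sketch has a resolution $M$ and a shape $t\in(0,1]$. Put $\ell=\ln M$ and $x_k=V\omega_d|k|^d/(2^dM)$. The smoothness condition then reads
$$\sum_{c,k}x_k^\alpha\theta_{c,k}^2\le AM^{-\alpha}.\tag{3}$$
For $x\in[0,1]$, define a shrinkage weight and a selection probability by
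$$w(x)=1-\min(x,t)^{\alpha/2},\qquad\lambda(x)=\begin{cases}1,&x\le t,\\ (1-x^\alpha)/(1-t^\alpha),&x>t.\end{cases}$$
Both are set to zero for $x>1$. They are nonincreasing and satisfy
$$1-\lambda(2w-w^2)=\min(x^\alpha,1).\tag{4}$$
Finally, let
$$p(t)=\int_0^1\lambda,\qquad\beta(t)=\int_0^1\lambda w^2,\qquad\gamma(t)=\int_0^1x^\alpha\big(\min(x,t)^{-\alpha/2}-1\big)\,dx .$$

### 3.2 Constructing the Sketch

**Intuition:** We estimate a random set of cosine coefficients in each occupied bin. After an orthogonal change of basis, each point changes only a few counters, and by small integers. Smoothness keeps most counters below about $M^{\alpha/2}$, so we store them modulo a prime of that size. A short syndrome repairs the counters that overflow.

Split $\mathbb N_0^d$ into cubic blocks of side $m=\lceil M^{1/d}/\ell\rceil$. Let $[k]$ be the corner of the block of $k$ nearest the origin. Using the public seed, apply $\mathrm{Round}$ to the vector of values $\lambda(x_{[k]})$, with one entry per block. *Select* the blocks that receive a 1. The block containing $0$ is always selected. Let $M'$ be the number of selected frequencies.

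The Hartley matrix, with entries $m^{-1/2}(\cos+\sin)(2\pi ij/m)$, is orthogonal. Let $\mathsf H$ act on each selected block by the $d$-th tensor power of this matrix. Define
$$\Delta=m^{d/2}\ell^{-d-1},\qquad\Phi(x)=\Delta^{-1}\mathsf H\,\big(e_k(x\bmod1)\big)_{k\text{ selected}}.$$
Retain each data point independently with probability $n'/n$, where $n'=\min(n,M^{1+\alpha}\ell)$. Let $N_c$ be the number of retained points in bin $c$, and let $N=\sum_cN_c$. Let $T_c\in\mathbb Z^{M'}$ be the sum of $\mathrm{Round}(\Phi(X_i))$ over the retained points in $c$.

Let $Q$ and $P$ be the least primes above $2M^{\alpha/2}\ell^{s+3d+5}$ and $M^{\alpha+2}$, respectively. Let $K_0=m^d+\lceil M/\ell^2\rceil$. Each bin has three records:
$$N_c\bmod P,\qquad T_c\bmod Q,\qquad\Big(\sum_{j=1}^{M'}j^iT_{c,j}\bmod P\Big)_{0\le i<2K_0}.$$
Pad each type of record with zeros, if necessary, until its vector space has more than $U^d$ elements. Identify that space with a finite field, and label the bins by distinct nonzero field elements $z_c$.

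The stored state, called *mem*, consists of the sums $\sum_cz_c^i\cdot\mathrm{record}_c$. We take $0\le i<2V$ for the first type of record and $0\le i<V$ for the other two. The map from $(N_c,T_c)_c$ to *mem* is a group homomorphism, so the sketch is additive.

> **Algorithm 1: Inserting a point $x$ from bin $c$.**
> 1. With probability $1-n'/n$, do nothing.
> 2. Otherwise, form the three records of the pair $(1,\mathrm{Round}(\Phi(x)))$.
> 3. Add $z_c^i$ times each record to the corresponding sum in *mem*.

### 3.3 $\hat f_C(x)$: Estimating the Density

> **Algorithm 2: Decoding.**
> 1. Recover the nonempty bins and their counts $N_c$ by syndrome decoding.
> 2. Recover the other two records of these bins by solving Vandermonde systems.
> 3. Lift $T_c\bmod Q$ to a vector $\tilde T_c$ with entries in $(-Q/2,Q/2)$.
> 4. Recover $T_c-\tilde T_c$ from the third record by syndrome decoding, lifting its entries to $(-P/2,P/2)$.

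Put $\hat\theta_c=\Delta\mathsf H^\top T_c/N$, and replace the entry $\hat\theta_{c,0}$ by $N_c/N$. The estimate is
$$\hat f_C=\sum_c\sum_{k\text{ selected}}w(x_k)\hat\theta_{c,k}e_{c,k}.$$
If $N=0$, or if Algorithm 2 does not return a valid array, we use the uniform density on a fixed bin. The function $\hat f_C$ integrates to one but may take negative values.

### 3.4 $\hat f_S(x)$: Sampling from the Sketch

Divide each bin into sub-bins of width $h=1/\lceil M^{\alpha+2/d}\rceil$, and let $\Pi$ denote averaging over sub-bins. Following Gajek [14], set
$$\hat f_S=(\Pi\hat f_C-c_0)_+,$$
where $c_0\ge0$ makes the integral one. This is a histogram density with at most $Vh^{-d}$ nonempty sub-bins.

> **Algorithm 3: Sampling.** Choose a sub-bin with probability equal to its mass under $\hat f_S$. Return a uniform point of that sub-bin.

## 4 Analysis

We write $\mathrm{IMSE}(\hat f)=\mathbb E\int(\hat f-f)^2$. The expectation covers the data and all randomness of the sketch. We state the main theorem first and then the results from which it follows. All proofs are in Appendix A.

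**The optimal error.** Put
$$D=\frac{2B}{\alpha\log_2B},\qquad M(t)=\Big(\frac{AVn}{\gamma(t)}\Big)^{1/(1+\alpha)},\qquad M_n=M(1).$$
As $t$ goes from $0$ to $1$, the function $p$ increases continuously from $\alpha/(\alpha+1)$ to $1$. The function $\gamma$ decreases continuously from $\infty$ to $\alpha/((\alpha+1)(\alpha+2))$. Hence exactly one $t\in(0,1]$ solves
$$p(t)M(t)=\min(D,M_n).\tag{5}$$
With this $t$ and $M=M(t)$, define
$$\rho(n,B)=AM^{-\alpha}+\frac{\beta(t)M}{Vn}=AM^{-\alpha}\Big(1+\frac{\beta(t)}{\gamma(t)}\Big).\tag{6}$$
Note that $M\asymp\min(D,M_n)$, $\rho\asymp M^{-\alpha}$ and $M^{1+\alpha}=O(n)$.

**Theorem 1 (Main Theorem) [$\hat f_S$ to $f$].** *Fix $d,s,L,V$, and let $n,B\to\infty$ with $\log U=o(B)$.*

*(a) There is an additive sketch with $B$ bits whose sampling density satisfies*
$$\sup_{f\in\mathcal F}\mathrm{IMSE}(\hat f_S)\le(1+o(1))\,\rho(n,B).$$
*Insertion, merging, decoding and sampling take an expected number of arithmetic operations polynomial in $B$.*

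*(b) Suppose also that $\log\log n=o(\log B)$. Then every estimator $\hat f$ computed from any mergeable sketch with $B$ bits satisfies*
$$\sup_{f\in\mathcal F}\mathrm{IMSE}(\hat f)\ge(1-o(1))\,\rho(n,B).$$

**Corollary 1.** *Let $\rho_n=(1+\alpha)AM_n^{-\alpha}$, which is Pinsker's minimax risk for the raw data. Let $B_n=\frac{s}{2s+d}M_n\log_2n$.*

*(i) A mergeable sketch can attain worst-case IMSE $(1+o(1))\rho_n$ if and only if $B\ge(1-o(1))B_n$.*

*(ii) If $B=o(B_n)$, then*
$$\rho(n,B)\sim A\Big(\frac{\alpha^2\log_2B}{2(\alpha+1)B}\Big)^{\alpha}.$$

**Interpretation:** A mergeable sketch with $B$ bits is worth $D$ empirical coefficients, and additive sketches are as good as general mergeable ones. Compared with (1), the bound has no capture ratio, collision term, normalization term or exceptional event.

In Theorems 2–4, $M\to\infty$ with $M^{1+\alpha}=O(n)$. The bounds are uniform in $t\in(0,1]$ and $f\in\mathcal F$. A quantity is *negligible* if it is $O(M^{-j})$ for every $j$.

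**Theorem 2 [$\hat f_C$ to $f$].** *When computed from the true array $(N_c,T_c)_c$,*
$$\mathrm{IMSE}(\hat f_C)\le AM^{-\alpha}+\frac{\beta(t)M}{Vn}+o(M^{-\alpha}).$$

**Interpretation:** The first term pays for shrinkage and unselected frequencies. The second is the sampling variance. Rounding and subsampling affect only the remainder.

**Theorem 3 [mem to $\hat f_C$].** *The state mem has at most $(p(t)+o(1))\frac\alpha2M\log_2M+O(\log U)$ bits. Algorithm 2 returns the true array except with negligible probability.*

**Interpretation:** Each coefficient costs $\frac\alpha2\log_2M$ bits. Locating the support costs $O(\log U)$ bits in total.

**Theorem 4 [$\hat f_S$ to $\hat f_C$].** *Let $\hat f_C$ be as in Theorem 2, and let $\hat f_S$ be computed from mem. Then $\mathrm{IMSE}(\hat f_S)\le\mathrm{IMSE}(\hat f_C)+O(M^{-2\alpha})$.*

**Interpretation:** Passing to a density that can be sampled costs no constant factor.

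For the lower bound, we measure how much a sketch remembers about individual points. Let $Z_i^+,Z_i^-$ be i.i.d. copies of a random variable $Z$, and let $\mathcal P$ denote the collection of all these pairs. Take independent fair signs $\varepsilon_i$. Put $Z_i=Z_i^{\varepsilon_i}$ and $S_r=\phi(Z_1)\oplus\dots\oplus\phi(Z_r)$. For a fixed state $y\in G$ and an integer $n_0$, define
$$\iota_r(y)=\sum_{i\le r}\mathbb E\big(\mathbb E[\varepsilon_i\mid\mathcal P,\,y\oplus S_r]\big)^2,\qquad\mathcal I(y)=\sum_{r=1}^{n_0}\frac{\iota_r(y)}{2r}.$$

**Lemma 1 [$\mathcal I$ to bits].** *If $y$ is the merge of a fixed number, at least $n_0$, of independent copies of $\phi(Z)$, then $\mathbb E\,\mathcal I(y)\le\ln|G|$.*

**Lemma 2 [dimension to $\mathcal I$].** *Fix $y$ and $b,\sigma>0$. Suppose that $\mathbb R^K$-valued functions $u,a$ satisfy*
$$\mathbb Ea(Z)=0,\qquad|a|\le b,\qquad\mathbb E\,u(Z)a(Z)^\top=I_K,\qquad\mathbb E|u(Z)|^2\le n_0K\sigma^2 .$$
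*Suppose also that for each $r\le n_0$, some function $Y_r$ of $y\oplus S_r$ satisfies*
$$\mathbb E\Big|Y_r-\sum_{i\le r}u(Z_i)\Big|^2\le Kr^2\sigma^2 .$$
*Let $J=2+\log_2n_0$ and $0<\eta<1/8$. If $\Lambda:=\big(\eta^2/(J^2b\sigma)\big)^2\ge2$, then $\mathcal I(y)\ge(1-8\eta)\frac K2\ln\Lambda$.*

**Theorem 5 [any mergeable sketch to $f$].** *The bound in Theorem 1(b) holds even if the $V$ occupied bins are known in advance.*

**Interpretation:** Suppose an estimator learns $K$ directions of $f$. Because the merge is symmetric, the sketches of short subsamples must track $K$ linear statistics very precisely. Lemma 2 converts this precision into information, even if different directions are subsampled at different rates. Lemma 1 bounds that information by the size of the sketch.

## 5 Comparison of Constants

Take $s=1$ and $\int|\nabla f|^2=L^2$. Even with unlimited memory and $\epsilon=0$, expression (1) contains $3/(nh^d)+3h^2dL^2/4$. Its minimum over $h$ is $C_d(L^{2d}/n^2)^{1/(d+2)}$. With $B_n$ bits, Theorem 1 gives the same expression with $P_d$ in place of $C_d$, where
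$$C_d=\tfrac34(d+2)2^{2/(d+2)},\qquad P_d=\frac1{d+1}\Big(\frac{\omega_d^{2/d}(d+1)(d+2)}{4\pi^2d}\Big)^{d/(d+2)}.$$

| $d$ | $C_d$ | $P_d$ | $C_d/P_d$ |
|---|---|---|---|
| 1 | 3.57 | 0.424 | 8.4 |
| 2 | 4.24 | 0.230 | 18.4 |
| 3 | 4.95 | 0.153 | 32.4 |

The ratio grows like $d^2$. The constant $P_d$ is Pinsker's. What is new is the exact number of bits needed to reach it, and the exact error below that number.

## 6 Discussion: Dimension and Scope

The curse of dimensionality remains, and Theorem 1(b) shows that no mergeable sketch avoids it on $\mathcal F$. Our results are asymptotic for fixed $d$, and the $o(1)$ terms decay slowly. The sketch is tuned to $n,s,L,V$. The budget $B$ counts the stored and transmitted state, not the working memory used to update or decode it.

The lower bound covers count-sketch tables, minimum-hash samples and any combination of such structures. It does not cover summaries that depend on the order of arrival, such as the heap of [1]. We also leave open whether the condition $\log\log n=o(\log B)$ can be removed.

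## 7 Conclusion

For sample sizes up to $\exp(B^{o(1)})$, the minimax IMSE of a mergeable density sketch is $(1+o(1))\rho(n,B)$. It is attained by an additive sketch whose output is a histogram, so synthetic data can be drawn from it directly.

## Appendix A

### A.1 Theorem 2: $\hat f_C$ to $f$

**Counting frequencies.** We have $|k-[k]|\le m\sqrt d=o(M^{1/d})$. Counting lattice points in a ball shows that $aM/V+o(M)$ indices $k$ have $x_{[k]}\le a$, uniformly in $a\in[0,1]$. Integrating over level sets gives
$$\sum_kg(x_{[k]})=\frac MV\int_0^1g+o(M),\tag{7}$$
uniformly over nonincreasing $g:[0,\infty)\to[0,1]$ that vanish beyond $1$. By (2) and (7), every seed gives $M'\le(p(t)+o(1))M/V$. In particular, $O(\ell^d)$ blocks are selected.

**Size of the features.** Consider the Hartley transform of $(\cos\pi(k_0+j)x)_{0\le j<m}$. Its $i$-th entry is $m^{-1/2}$ times a bounded combination of four geometric sums. Each sum has modulus at most $\min\big(m,1/|\sin(\pi x/2\pm\pi i/m)|\big)$. Summing over $i$, the transform has $\ell_1$ norm $O(\sqrt m\log m)$. The different normalization at frequency $0$ adds $O(\sqrt m)$.

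Taking tensor products and summing over the selected blocks gives
$$\|\Phi(x)\|_1=O(\ell^{3d+1}),\qquad\Delta^2\|\Phi(x)\|_1=O(M/\ell).\tag{8}$$

**Bias.** The event $N=0$ has negligible probability. Given the seed and $N\ge1$, the retained points are i.i.d. from $f$, so each $\hat\theta_{c,k}$ is unbiased. Frequency $k$ is selected with probability $\lambda(x_{[k]})\ge\lambda(x_k)$. By (4) and (3), the integrated squared bias, averaged over the seed, is
$$\sum_{c,k}\Big(1-\lambda(x_{[k]})\big(2w(x_k)-w(x_k)^2\big)\Big)\theta_{c,k}^2\le\sum_{c,k}x_k^\alpha\theta_{c,k}^2\le AM^{-\alpha}.$$

**Variance.** The rounding errors are conditionally centred, $\mathsf H$ is orthogonal, and $w\le1$. By (2) and (8), the integrated variance given $N$, averaged over the seed, is at most
$$\frac1N\Big(\sum_k(\lambda w^2)(x_{[k]})\,\mathbb E\,e_k(X\bmod1)^2+O(M/\ell)\Big).$$
Put $\bar\theta_k=\sum_c\theta_{c,k}$, so that $\sum_k\bar\theta_k^2\le V(1+L^2)$. Let $k_I$ be $k$ with its entries outside $I$ set to zero. Expanding the squared cosines gives
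$$\mathbb E\,e_k(X\bmod1)^2=1+\sum_{\emptyset\ne I\subseteq\operatorname{supp}k}2^{-|I|/2}\bar\theta_{2k_I}.$$
The relevant $k$ lie in a box of side $O(M^{1/d})$. For each nonempty $I$, Cauchy–Schwarz bounds the sum of $|\bar\theta_{2k_I}|$ over this box by $O(M^{1-|I|/(2d)})=o(M)$. By (7), the variance is therefore at most $(\beta(t)M/V+o(M))/N$.

A Chernoff bound gives $\mathbb E[1/N;N\ge1]\le(1+o(1))/n'$. Since $1/n'\le1/n+M^{-1-\alpha}/\ell$ and $M/n=O(M^{-\alpha})$, the theorem follows. ∎

### A.2 Theorem 3: mem to $\hat f_C$

The state has $VM'\log_2Q+O(K_0\log P+\log U)$ bits. We have $\log_2Q=(\alpha/2+o(1))\log_2M$ and $K_0\log P=O(M)$. The bound on $M'$ in A.1 now gives the stated size.

Except with negligible probability, $1\le N\le2M^{1+\alpha}\ell$. Condition on such an $N$ and on the seed. By (2) and (8), for large $M$ the array $T=(T_c)_c$ is a sum of $N$ independent vectors of norm at most $\ell^{3d+2}$. Hence $\mathbb E|T-\mathbb ET|\le\sqrt N\ell^{3d+2}$. The bounded differences inequality then gives $|T-\mathbb ET|\le\sqrt N\ell^{3d+3}$, except with negligible probability.

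Outside the block containing $0$, all frequencies have $|k|\ge m$. That part of $\mathbb ET$ therefore has norm at most
$$NLm^{-s}/\Delta=O\big(M^{(1+\alpha)/2}\ell^{s+3d/2+2}\big).$$
So the same part of $T$ has norm at most $M^{(1+\alpha)/2}\ell^{s+3d+4}$. At most $M/\ell^2$ of its entries reach $Q/2$ in absolute value.

It follows that each $T_c-\tilde T_c$ has at most $K_0$ nonzero entries. These entries and the counts $N_c$ are smaller than $P/2$ in absolute value. At most $V$ bins are nonempty, and $T_c=0$ whenever $N_c=0$. Thus every step of Algorithm 2 succeeds. ∎

### A.3 Theorem 4: $\hat f_S$ to $\hat f_C$

Split $f$ at frequency $|k|=M^{2/d}$. The high part has norm at most $LM^{-\alpha}$. By the Poincaré inequality on sub-bins, $\Pi$ changes the low part by $O(hM^{2/d})=O(M^{-\alpha})$. Thus $\|f-\Pi f\|_2^2=O(M^{-2\alpha})$.

The function $\hat f_S$ is the $L^2$ projection of $\Pi\hat f_C$ onto the convex set of histogram densities on the sub-bins. This set contains $\Pi f$. Therefore, when decoding succeeds,
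$$\|\hat f_S-f\|_2^2=\|\hat f_S-\Pi f\|_2^2+\|\Pi f-f\|_2^2\le\|\hat f_C-f\|_2^2+O(M^{-2\alpha}).$$
In every case $\|\hat f_S\|_2^2\le h^{-d}$, which is polynomial in $M$. By Theorem 3, decoding failures contribute a negligible amount. ∎

### A.4 Lemma 1

By the chain rule for mutual information,
$$\ln|G|\ge\sum_{r=1}^{n_0}I(\varepsilon_r;S_{n_0}\mid\mathcal P,\varepsilon_{r+1},\dots,\varepsilon_{n_0}).$$
In the $r$-th term, the conditioning fixes $y'=\phi(Z_{r+1})\oplus\dots\oplus\phi(Z_{n_0})$. This state is independent of the first $r$ pairs and signs, and $S_{n_0}=y'\oplus S_r$.

For a fair sign $\varepsilon$, Pinsker's inequality gives $I(\varepsilon;W)\ge\frac12\mathbb E(\mathbb E[\varepsilon\mid W])^2$. By symmetry, the $r$ summands of $\iota_r(y')$ are equal. So the $r$-th term is at least $\mathbb E\,\iota_r(y')/(2r)$.

For any $y''$, the state $y''\oplus y'\oplus S_r$ is a function of $y'\oplus S_r$. Hence $\iota_r(y''\oplus y')\le\iota_r(y')$. Since $y$ is distributed as $y'$ merged with further independent copies of $\phi(Z)$, we get $\mathbb E\,\iota_r(y)\le\mathbb E\,\iota_r(y')$. Summing over $r$ proves the lemma. ∎

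### A.5 Lemma 2

Put $\xi=J\sigma/\eta$, so that $Jb\xi\sqrt\Lambda=\eta$. Define
$$\tau_r=\xi^2r^2,\qquad v_i=\tfrac12\big(u(Z_i^+)-u(Z_i^-)\big),\qquad\Gamma_r=\sum_{i\le r}v_iv_i^\top,\qquad d_r=\mathbb E\operatorname{tr}\Gamma_r(\Gamma_r+\tau_rI)^{-1}.$$

**One scale.** Let $\Upsilon$ be the matrix with columns $v_1,\dots,v_r$, and write $\varepsilon=(\varepsilon_1,\dots,\varepsilon_r)$. Subtracting $\frac12\sum_{i\le r}(u(Z_i^+)+u(Z_i^-))$ from $Y_r$ leaves $\Upsilon\varepsilon+R$, where $\mathbb E|R|^2\le Kr^2\sigma^2$.

Put $W=\Upsilon^\top(\Gamma_r+\tau_rI)^{-1}$ and $\Xi=W\Upsilon$. Then $0\preceq\Xi\preceq I$ and $\|W\|^2\le1/(4\tau_r)$. The vector $\hat\varepsilon=\Xi\varepsilon+WR$ is a function of $(\mathcal P,y\oplus S_r)$. Hence
$$\iota_r(y)\ge\mathbb E\big[2\langle\varepsilon,\hat\varepsilon\rangle-|\hat\varepsilon|^2\big]=\mathbb E\operatorname{tr}(2\Xi-\Xi^2)+2\,\mathbb E\langle(I-\Xi)\varepsilon,WR\rangle-\mathbb E|WR|^2 .$$
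The first term is at least $d_r$, and $\mathbb E|WR|^2\le K\eta^2/(4J^2)$.

The vector $WR$ lies in the range of $\Upsilon^\top$. This subspace is determined by $\mathcal P$ and has dimension at most $K$. So the projection of $(I-\Xi)\varepsilon$ onto it has second moment at most $K$. Applying Cauchy–Schwarz to the cross term gives
$$\iota_r(y)\ge d_r-2\eta K/J.\tag{9}$$

**A geometric sequence of scales.** From $K=\mathbb E\langle u,a\rangle\le b\sigma\sqrt{n_0K}$ we get $n_0\ge\Lambda$. Fix $z\in[1,\Lambda)$. Put $r_j=\lfloor z\Lambda^j\rfloor$ for $0\le j\le j_*$, where $j_*$ is the last index with $z\Lambda^{j}\le n_0$. There are at most $J-1$ scales, and
$$r_0\le\Lambda,\qquad r_j\le2\Lambda r_{j-1},\qquad n_0\le2\Lambda r_{j_*}.$$
Let $\Theta=\big(I+\sum_j\Gamma_{r_j}/\tau_{r_j}\big)^{-1}$. Since $\Theta\preceq(I+\Gamma_{r_j}/\tau_{r_j})^{-1}$ for each $j$,
$$K-\mathbb E\operatorname{tr}\Theta=\sum_j\mathbb E\operatorname{tr}(\Theta\Gamma_{r_j}/\tau_{r_j})\le\sum_jd_{r_j}.\tag{10}$$

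Take a fresh pair $Z^\pm$. Put $v=\frac12(u(Z^+)-u(Z^-))$, $\bar a=a(Z^+)-a(Z^-)$ and $q=v^\top\Theta v$. We have $\mathbb E\,v\bar a^\top=I$ and $\Theta^2\preceq\Theta$, so
$$\mathbb E\operatorname{tr}\Theta=\mathbb E\,\bar a^\top\Theta v\le2b\,\mathbb E\sqrt q .$$
For $r=r_j$, the Sherman–Morrison formula gives
$$\frac q{q+\tau_r}\le v^\top(\tau_rI+\Gamma_r+vv^\top)^{-1}v .$$
The vectors $v,v_1,\dots,v_r$ are exchangeable, so the right side has mean at most $K/(r+1)$. This is the leverage-score argument of [15]. Consequently
$$\mathbb E\min(q,\tau_r)\le2K\xi^2r,\qquad\Pr(q>\tau_r)\le2K/r .$$

Split $\mathbb E\sqrt q$ at the thresholds $\tau_{r_j}$ and apply Cauchy–Schwarz on each range.

- The range $q\le\tau_{r_0}$ contributes at most $(2K\xi^2r_0)^{1/2}$.
- The range $\tau_{r_{j-1}}<q\le\tau_{r_j}$ contributes at most $(2K\xi^2r_j\cdot2K/r_{j-1})^{1/2}$.
- The range $q>\tau_{r_{j_*}}$ contributes at most $(n_0K\sigma^2\cdot2K/r_{j_*})^{1/2}$, because $\mathbb Eq\le\mathbb E|u|^2$.

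There are at most $J$ ranges, and each contributes at most $3K\xi\sqrt\Lambda$. Thus $\mathbb E\operatorname{tr}\Theta\le6\eta K$. By (9) and (10), $\sum_j\iota_{r_j}(y)\ge(1-8\eta)K$.

**Averaging over $z$.** Finally,
$$2\mathcal I(y)\ge\int_1^{n_0}\iota_{\lfloor z\rfloor}(y)\frac{dz}z=\int_1^\Lambda\sum_j\iota_{r_j}(y)\frac{dz}z\ge(1-8\eta)K\ln\Lambda.\qquad∎$$

### A.6 Theorem 5: any mergeable sketch to $f$

Let $t$ and $M$ be given by (5). Passing to a subsequence, assume $t\to t_0\in[0,1]$. Write $p,\beta,\kappa$ for the limits of $p(t),\beta(t),1/\gamma(t)$. Put $\sigma_*^2=AM^{-1-\alpha}$, so that $1/(nV\sigma_*^2)\to\kappa$. By (6), we must show that the risk is at least $(1+\kappa\beta-o(1))M\sigma_*^2$.

We bound a Bayes risk uniformly over sketches, so we may fix the public seed. Indices $j$ run from $1$ to $\lfloor M\rfloor$.

**The prior.** Let $f_0$ be the uniform density on $V$ fixed bins. List the nonconstant basis functions on these bins by increasing frequency. Let $e=(e_j)$ be the vector of the first $\lfloor M\rfloor$ of them, and let $x_j$ be their values of $x_k$. Lattice point counting gives $x_j=j/M+o(1)$ uniformly. Put $f_\theta=f_0+\langle\theta,e\rangle$.

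Call a function $\psi$ on $[0,1]$ *admissible* if it is continuous, positive and nonincreasing, and $\int x^\alpha\psi<1$. Fix such a $\psi$ and a constant $c_1\in(\int x^\alpha\psi,1)$. Define
$$\Sigma=\sigma_*^2\operatorname{diag}\psi(j/M),\qquad\mathcal K=\Big\{\theta:\sum_jx_j^\alpha\theta_j^2\le c_1AM^{-\alpha},\ \|f_\theta-f_0\|_\infty\le M^{-\alpha/4}\Big\}.$$

Under $N(0,\Sigma)$, the complement of $\mathcal K$ has negligible probability. For the first constraint, and for the event $|\theta|\le1$, this is Bernstein's inequality. For the second constraint, each value $\langle\theta,e(x)\rangle$ is Gaussian with variance $O(M^{-\alpha})$. When $|\theta|\le1$, this function has a Lipschitz constant polynomial in $M$ on each bin. A union bound over a grid of polynomial size therefore suffices.

Let $\chi(\theta)=(1-M^{1+\alpha}\operatorname{dist}(\theta,\mathcal K))_+$. Our prior density $\varpi$ is proportional to $\chi^2$ times the $N(0,\Sigma)$ density. It is Lipschitz and compactly supported. On its support $\|f_\theta-f_0\|_\infty=o(1)$, and $f_\theta\in\mathcal F$ for large $M$ by (3).

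Put $\zeta=-\nabla\ln\varpi=\Sigma^{-1}\theta-2\nabla\chi/\chi$. The prior mean of $|\nabla\chi/\chi|^2$ is $O(M^{2+2\alpha})$ times the Gaussian probability of $\mathcal K^c$. It follows that
$$\mathbb E|\zeta-\Sigma^{-1}\theta|^2,\qquad\mathbb E\theta\theta^\top-\Sigma,\qquad\mathbb E\zeta\zeta^\top-\Sigma^{-1}\quad\text{are negligible.}\tag{11}$$

**A random starting state.** Draw $\theta\sim\varpi$, and draw the data from
$$f_{(1-1/\ell)\theta}=\ell^{-1}f_0+(1-\ell^{-1})f_\theta\in\mathcal F .$$
Reveal two things to the estimator: the number $n_1$ of points from the component $f_\theta$, and the merge $y$ of the points from the component $f_0$. The pair $(n_1,y)$ is independent of $\theta$.

Put $n_0=\lfloor n/(2\ell)\rfloor$. With probability $1-o(1)$ we have $n_0\le n-n_1\le n/2$. Fix such an $n_1$ and condition on $y$. All bounds below are uniform in both. The sketch is now
$$S=y\oplus\phi(Z_1)\oplus\dots\oplus\phi(Z_{n_1}),$$
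with the points drawn from $f_\theta$. Let $g=\mathbb E[\theta\mid S]$ and $C=\mathbb Egg^\top=\mathbb Eg\theta^\top$. Note that $|g|=O(1)$. By Bessel's inequality and (11), the conditional Bayes risk is at least
$$(1-1/\ell)^2\big(\operatorname{tr}\Sigma-\operatorname{tr}C-o(M\sigma_*^2)\big).\tag{12}$$

**The size of the eigenvalues of $C$.** We use the matrix van Trees inequality [16]. Integration by parts shows that $g-\theta$ has cross moment $I$ with the joint score $-\zeta+\sum_ie(X_i)/f_\theta(X_i)$. Cauchy–Schwarz then gives
$$\mathbb E\theta\theta^\top-C\succeq\Big(\mathbb E\zeta\zeta^\top+n_1\mathbb E\!\int\frac{ee^\top}{f_\theta}\Big)^{-1}\succeq(1-o(1))(\Sigma^{-1}+nVI)^{-1}.$$
Put $\mu=\psi^2/(\psi+\kappa)$, which is nonincreasing. We obtain
$$C\preceq\sigma_*^2\big(\operatorname{diag}\mu(j/M)+o(1)I\big).\tag{13}$$

**The number of large eigenvalues of $C$.** Fix $\delta>0$. Let $K=K(y)$ be the number of eigenvalues of $C$ that are at least $\delta\sigma_*^2$. We claim that
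$$\mathbb E_yK(y)\le(p+o(1))M.\tag{14}$$
If $t_0=1$, then $p=1$ and the claim is trivial. So assume $t_0<1$. Then (5) gives $D=(p+o(1))M$, whence $\ell\sim\ln B$ and $\log n=M^{o(1)}$. Fix $y$ with $K\ge1$. We verify the hypotheses of Lemma 2, with $Z$ a point from $f_0$ together with its coins.

Let $\mathbb E^*$ denote expectation when $X_1$ is drawn from $f_0$ and the other $n_1-1$ points from $f_\theta$. Since $f_0\le2f_\theta$, we have $\mathbb E^*\le2\mathbb E$ on nonnegative functions. Integrating by parts in $\theta$ and using the symmetry of $S$ gives
$$n_1\mathbb E^*[g\,Ve(X_1)^\top]=\mathbb E\,g\zeta^\top=C\Sigma^{-1}+\text{negligible}.\tag{15}$$

For the other $n_1-1$ points, use the mixture $f_\theta=\frac12f_0+\frac12f_{2\theta}$. Under $\mathbb E^*$ we can then write
$$S=y\oplus S_\nu\oplus S',\qquad\nu=1+\mathrm{Bin}(n_1-1,\tfrac12).$$
Here $S_\nu$ merges the first $\nu$ terms of an i.i.d. sequence $Z_1,Z_2,\dots$ of copies of $Z$. The pair $(\nu,S')$ is independent of that sequence.

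The event $\nu<n/5$ has probability $e^{-\Omega(n)}$. So (15) remains true with $g\,1\{\nu\ge n/5\}$ in place of $g$ on the left. Call the resulting matrix $\mathsf T$. Its $K$-th singular value is at least $\delta/(2\psi(0))$ for large $M$. The singular value decomposition therefore gives matrices $A_1,A_2$ with $K$ rows such that
$$\|A_1\|=O(1),\qquad\|A_2\|=1,\qquad A_1\mathsf TA_2^\top=I_K .$$
Define
$$F=A_1g\,1\{\nu\ge n/5\},\qquad a(Z)=VA_2e(X),$$
$$u(Z_1)=n_1\big(\mathbb E^*[F\mid Z_1]-\mathbb E^*F\big),\qquad Y_r=n_1\big(\mathbb E^*[F\mid Z_1,\dots,Z_r]-\mathbb E^*F\big).$$
Then $\mathbb Ea=0$, $|a|=O(\sqrt M)$ and $\mathbb Eua^\top=I_K$. For $r\le n_0\le n/5$, the variable $Y_r$ is a function of $y\oplus S_r$. By (13),
$$\mathbb E^*|F|^2\le2\operatorname{tr}(A_1CA_1^\top)=O(K\sigma_*^2).$$

Given $(\nu,S')$ with $\nu\ge n/5$, the vector $F$ is a symmetric function of $Z_1,\dots,Z_\nu$. Take its orthogonal Hoeffding decomposition $F=\sum_{I\subseteq\{1,\dots,\nu\}}F_I$, as in [17, 18]. By symmetry, the sets $I\subseteq\{1,\dots,r\}$ of size $i$ carry a fraction $\binom ri/\binom\nu i\le(5r/n)^i$ of the second moment at level $i$.

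Now $u(Z_1)$ is $n_1$ times the average of $F_{\{1\}}$ over $(\nu,S')$. Likewise, $Y_r-\sum_{i\le r}u(Z_i)$ is $n_1$ times the average of $\sum_{I\subseteq\{1,\dots,r\},|I|\ge2}F_I$. Jensen's inequality gives
$$\mathbb E|u|^2\le5n\,\mathbb E^*|F|^2,\qquad\mathbb E\Big|Y_r-\sum_{i\le r}u(Z_i)\Big|^2\le25r^2\,\mathbb E^*|F|^2 .$$

Thus Lemma 2 applies with $b\asymp\sqrt M$, $\sigma^2\asymp\ell\sigma_*^2$ and $\eta=1/\ell$. Since $J=M^{o(1)}$, we have $\Lambda=M^{\alpha-o(1)}$. Hence, for every $y$,
$$\mathcal I(y)\ge(1-o(1))\,K(y)\,\alpha\ell/2 .$$
Lemma 1 now gives $\mathbb E_yK(y)\le(1+o(1))\,2B\ln2/(\alpha\ell)=(1+o(1))D$. This proves (14).

**Combining the two bounds.** By (13) and the monotonicity of eigenvalues,
$$\operatorname{tr}C\le M\sigma_*^2\Big(\int_0^{K(y)/M}\mu+\delta+o(1)\Big).$$
The integral is concave and increasing in its upper limit. Average over $y$ using (14), substitute in (12), and let $\delta\to0$. The result is
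$$\liminf\frac{\sup_f\mathrm{IMSE}(\hat f)}{M\sigma_*^2}\ge\int_0^p\frac{\kappa\psi}{\kappa+\psi}+\int_p^1\psi .\tag{16}$$

**Choosing $\psi$.** If $t_0>0$, let $\psi^*(x)=\kappa(\min(x,t_0)^{-\alpha/2}-1)$. If $t_0=0$, let $\psi^*=\alpha+1$. In both cases $\int x^\alpha\psi^*=1$. The functions $(1-\epsilon)\min(\psi^*,1/\epsilon)+\epsilon$ are admissible and tend to $\psi^*$ as $\epsilon\to0$. By Fatou's lemma, (16) holds for $\psi^*$.

If $t_0=0$, then $\kappa=0$, and the right side of (16) is $(\alpha+1)(1-p)=1$, as required.

If $t_0>0$, take $w$ and $\lambda$ at $t_0$. Then $\kappa/(\kappa+\psi^*)=1-w$ and $\psi^*(1-w)=\kappa w$. Both $\psi^*$ and $w$ are constant on $[t_0,1]$, while $\lambda=1$ on $[0,t_0]$ and $\int\lambda=p$. So the right side of (16) equals $\int\psi^*(1-\lambda w)$. By (4), this is
$$\int_0^1\psi^*\big(x^\alpha+\lambda w(1-w)\big)\,dx=1+\kappa\beta.\qquad∎$$

### A.7 Theorem 1 (Main Theorem) and Corollary 1

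**Theorem 1.** Part (b) follows from Theorem 5. For part (a), take $t$ and $M$ from (5), fix $\eta\in(0,1)$, and run the sketch with parameters $((1-\eta)M,t)$.

We have $p(t)M\le D$, and $M\le B$ for large $B$. By Theorem 3, the sketch therefore uses at most $(1-\eta+o(1))B$ bits. By Theorems 2 and 4, its IMSE is at most $((1-\eta)^{-\alpha}+o(1))\rho(n,B)$. Letting $\eta\to0$ slowly enough proves the bound. All vectors, field descriptions and lists of sub-bins have size polynomial in $B$, which gives the running times.

**Corollary 1(i).** Direct integration gives $\beta(1)=\alpha\gamma(1)$. Hence (6) equals $\rho_n$ at $t=1$. Also, $\rho_n$ is the minimum over $M$ of $AM^{-\alpha}+\beta(1)M/(Vn)$. It follows that
$$\rho(n,B)\ge\big(\beta(t)/\beta(1)\big)^{\alpha/(\alpha+1)}\rho_n .$$
The function $\beta$ is strictly decreasing, because
$$\lambda w^2=(1-x^\alpha)\,\frac{1-\min(x,t)^{\alpha/2}}{1+\min(x,t)^{\alpha/2}} .$$
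If $B\ge(1-o(1))B_n$, then $D\ge(1-o(1))M_n$. So $t\to1$ and $\rho(n,B)\sim\rho_n$.

If $B=(1-\eta)B_n$ for a fixed $\eta>0$, then $D\sim(1-\eta)M_n$, so $t$ stays away from $1$. Theorem 1(b) then excludes risk $(1+o(1))\rho_n$ for this budget, and hence for every smaller one.

**Corollary 1(ii).** If $B=o(B_n)$, then $D=o(M_n)$. So $t\to0$, $\gamma(t)\to\infty$ and $M\sim(\alpha+1)D/\alpha$. Substituting in (6) gives the stated formula. ∎
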